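\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Adversarial Routing in Shared Channels with the Minimum Energy Cap:\\
Nearly Tight Bounds in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple access channel with $n$ stations has energy cap~$k$ if at most $k$ stations may be switched on in a round.
A packet can be delivered only while its destination is on.
We study deterministic routing under the smallest useful cap, $k=2$, against leaky-bucket adversaries with injection rate $1-\eps$ and constant burstiness.
Messages carry $\cO(\log n)$ control bits, and algorithms do not know the adversary.
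Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski gave an algorithm with latency $\cO(n^2/\eps)$.
We prove that this is nearly the best possible in heavy traffic.
If $0<\eps\le c/\log^2 n$, for a constant $c>0$ that depends only on the message size, then every algorithm with cap~$2$ has latency $\Omega(n^2/(\eps\log^2 n))$, even if it uses relays.
We give an algorithm with cap~$2$ and latency $\cO(n^2/(\eps\log n))$ when $1/\eps$ is polynomial in~$n$, which leaves a gap of one logarithmic factor.
The lower bound is specific both to the cap and to latency.
With cap~$3$, latency $\cO(n/\eps+n^3)$ is attainable.
With cap~$2$, the optimal queue size is $\Theta(n/\eps)$ for $0<\eps\le n^{-2}$.
At injection rate~$1$, where cap~$2$ was known to be unstable, the optimal queue size over the first $t$ rounds is $\Theta(\sqrt{nt})$ for $t\ge n^5$.
\end{abstract}

\section{Introduction}

A network saves energy by keeping most of its stations asleep, but a sleeping station misses the packets addressed to it.
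Senders and receivers must therefore agree on when to wake up.
On a shared channel they have to reach this agreement over the medium that also carries the traffic.
This paper determines how much that costs when the traffic leaves little spare capacity.

We work in the model of Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK}.
An adversary injects packets into $n$ stations at rate $\rho=1-\eps$, with burstiness coefficient~$\beta$.
Every packet has a destination station.
The energy cap limits the number of stations that are on in a round, and cap~$2$ is just enough for one transmitter and one listener.

Two results of~\cite{CHJKK} are our starting point.
Their algorithm \algoname{Count-Hop} has cap~$2$ and latency at most $2(n^2+\beta)/\eps$.
They also prove that no algorithm with cap~$2$ is stable at rate~$1$.
Without a cap, latency $\cO(n/\eps+\beta)$ is attainable~\cite{ACKR}.
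It is natural to suspect that the extra factor of~$n$ comes from the design of \algoname{Count-Hop}, which spends separate rounds on reporting a count for every pair of stations.
An algorithm could instead attach $\cO(\log n)$ control bits to every packet it delivers, and such bits take no extra time.
We show that they cannot remove the quadratic dependence on~$n$ when $\eps$ is small.

\paragraph{A summary of the results.}

All results concern deterministic algorithms that obey their cap against every adversary.
The lower bounds hold for $\beta=1$ and allow relays and collision detection.
The algorithms route directly, use $\cO(\log n)$ control bits per message, and know neither $\rho$ nor~$\beta$.
Table~\ref{tab} collects the bounds.

The main result is Theorem~\ref{thm:latency-lower}.
Suppose that a message, apart from the content of its packet, is described by $b\ge\log n$ bits.
If $0<\eps\le 1/(800b^2)$, then every algorithm with cap~$2$ has latency $\Omega(n^2/(b^2\eps))$.
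For $b=\cO(\log n)$ and such rates, the bound of \algoname{Count-Hop} is thus optimal within a factor $\cO(\log^2 n)$.
In particular, cap~$2$ does not admit latency $n^{2-\delta}\eps^{-\cO(1)}$ for any constant $\delta>0$.
Theorem~\ref{thm:latency-upper} reduces the gap to $\cO(\log n)$ when $1/\eps$ is polynomial in~$n$.

Two further results show that the lower bound depends on both of its main hypotheses.
If only the queues are to be kept small, then cap~$2$ permits $\cO(n/\eps+n^2/\sqrt{\eps}+\beta)$ queued packets, and $\Omega(n/\eps)$ are necessary for $0<\eps\le1/4$ (Theorems~\ref{thm:queue-upper} and~\ref{thm:queue-lower}).
The same theorems give the order of growth of the queues at rate~$1$, which makes the impossibility result of~\cite{CHJKK} quantitative.
If a third station may be on, then latency $\cO(n/\eps+n^3+\beta)$ is attainable (Theorem~\ref{thm:three}).
For $0<\eps\le n^{-2}$ and constant~$\beta$, the third station therefore improves the optimal latency by a factor $\Omega(n/\log^2 n)$.

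The main lower bound needs $\eps=\cO(1/\log^2 n)$.
It does not determine the latency for a fixed rate as $n$ grows.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lc|cl|l}
\hline
Algorithm or bound & Sec. & Cap & Range & Performance\\
\hline\hline
\emph{Latency:}&&&&\\
\algoname{Count-Hop}~\cite{CHJKK} & & 2 & $\eps>0$ & $\cO((n^2+\beta)/\eps)$\\
\algoname{Greet-and-Send} & \ref{sec:greet} & 2 & $\eps\ge n^{-\cO(1)}$ & $\cO(n^2/(\eps\log n)+\beta)$\\
Lower bound & \ref{sec:latency-lower} & 2 & $0<\eps\le c/\log^2 n$ & $\Omega(n^2/(\eps\log^2 n))$\\
\algoname{Overhear} & \ref{sec:three} & 3 & $\eps>0$ & $\cO(n/\eps+n^3+\beta)$\\
\hline
\emph{Queues:}&&&&\\
\algoname{Keep-Alive} & \ref{sec:keep} & 2 & $\eps>0$ & $\cO(n/\eps+n^2/\sqrt{\eps}+\beta)$\\
Lower bound & \ref{sec:latency-lower} & 2 & $0\le\eps\le c/\log^2 n$ & $\Omega(n^2/\log^2 n)$\\
Lower bound & \ref{sec:queue-lower} & 2 & $0<\eps\le 1/4$ & $\Omega(n/\eps)$\\
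\hline
\emph{Queues by round $t$:}&&&&\\
\algoname{Keep-Alive} & \ref{sec:keep} & 2 & $\eps=0$, $t\ge n^5$ & $\cO(\sqrt{nt}+\beta)$\\
Lower bound & \ref{sec:queue-lower} & 2 & $\eps=0$, $t\ge n$ & $\Omega(\sqrt{nt})$\\
\hline
\end{tabular}
\caption{\label{tab}
Bounds for deterministic routing at injection rate $1-\eps$ with $\cO(\log n)$ control bits per message.
The constant $c>0$ depends only on the constant in the message size.}
\end{table}

\paragraph{Previous and related work.}

Adversarial queuing originates in~\cite{BKRSW,AAFLLK}, and was applied to multiple access channels in~\cite{BFHKL,CKR12}.
Most of that literature concerns broadcasting, where a packet leaves the system as soon as it is transmitted successfully.
Chlebus, Kowalski and Rokicki~\cite{CKR09} obtained queues of size $\cO(n^2+\beta)$ at rate~$1$ without a cap.
Hradovich, Klonowski and Kowalski~\cite{HKK} obtained the same bound with only two stations on.
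The growth of queues that we prove at rate~$1$ is therefore caused by the need to wake the right destination.

The closest work is~\cite{CHJKK}.
Its impossibility results concern either rate~$1$ or algorithms whose wake-up times are fixed in advance.
We know of no earlier superlinear lower bound on the latency of unrestricted routing algorithms that is due to the cap.
Our comparisons refer to the arXiv text of~\cite{CHJKK}.
The model is also treated, under the name of channel restraint, in the journal article~\cite{TOPC}, whose full text was not available to us.
Our algorithms take the use of phases and a coordinator from \algoname{Count-Hop}.
Algorithm \algoname{Overhear} borrows from \algoname{Orchestra}~\cite{CHJKK} the idea of instructing a third station during a delivery.

Gallager~\cite{Gallager} initiated the study of the information that protocols must spend on addressing and timing.
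Dufoulon, Pandurangan and Robinson~\cite{DPR} used information flow across cuts, together with a guessing argument, to bound from below the number of awake rounds in distributed graph algorithms.
In our setting the deliveries themselves carry more control bits than are needed to describe all the traffic.
The receivers thus obtain overlapping side information, as in index coding~\cite{BBJK}, and counting the bits that cross a cut does not suffice.
Our proof uses two standard tools: the rectangle property of communication protocols~\cite{KN}, and the halving method of online prediction~\cite{Littlestone} in its logarithmic-loss form~\cite{CL}.
The step that combines them, by hiding a random set of senders, appears to be new.
The cyclic shifts in Section~\ref{sec:greet} are a variant of the displacement technique of Tarjan and Yao~\cite{TY}.

\section{Technical Preliminaries}

There are $n\ge3$ stations, named $0,\ldots,n-1$, that operate in synchronous rounds from a common start.
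Logarithms are binary unless a base is given, and $[h]=\{1,\ldots,h\}$.

\paragraph{Messages.}

In each round a station is either off or on, and a station that is on either listens or transmits.
If there is exactly one transmitter, then its message is \emph{heard} by all stations that are on.
Otherwise nothing is heard.
A station that switches off sets a timer for its next wake-up.
The \emph{energy cap} bounds the number of stations that are on in any round.

A message contains at most one packet and some control bits.
As in~\cite{CHJKK}, the content of a packet has no influence on an algorithm, so we identify messages that differ only in this content.
We write $b$ for an integer such that $b\ge\log n$ and there are at most $2^b$ messages.
With $\cO(\log n)$ control bits we can take $b=\cO(\log n)$.

\paragraph{Packets and adversaries.}

An adversary of type $(\rho,\beta)$, where $0<\rho\le1$ and $\beta\ge1$, injects at most $\rho t+\beta$ packets in any $t$ consecutive rounds.
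Throughout, $\eps=1-\rho$.
A packet is injected into its \emph{source}, which may be off, and is addressed to a different station.
It is \emph{delivered} when it is heard while its destination is on.
A packet that is heard but not delivered may be \emph{adopted} by a listener, which then relays it.
An algorithm \emph{routes directly} if no packet is ever adopted.

The \emph{latency} is the supremum of the times from injection to delivery.
The \emph{queue size} is the supremum of the total number of undelivered packets at the end of a round.
Both are taken over all executions against adversaries of the given type.

\paragraph{Routing algorithms.}

Algorithms are deterministic and know~$n$.
They do not know the adversary, and must obey the cap against all adversaries.
Every finite pattern of injections is admissible for some~$\beta$, so the cap is obeyed on every such pattern.

The \emph{record} of a round lists the stations that are on, each with its action: listening, or the message transmitted.
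In the lower bounds we let every station that is on learn the entire record.
This can only help an algorithm.
The \emph{history} of a station consists of the injections into it and the records of the rounds in which it was on.
Its action in a round is a function of the round number and its history.

\paragraph{Void and overhead rounds.}

A round is \emph{void} if no packet is delivered in it.
Over an interval with $v$ void rounds and $d$ deliveries, the number of queued packets grows by at most
\begin{equation}\label{eq:drift}
\rho(v+d)+\beta-d\ \le\ v-\eps d+\beta .
\end{equation}

A round is \emph{direct} if it delivers a packet that has never been adopted.
All other rounds are \emph{overhead} rounds.
Under cap~$2$, the only stations on in a direct round are the source and the destination of the packet.
Every adoption takes place in a void round, so any initial segment of an execution has at most twice as many overhead rounds as void rounds.

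The \emph{steady adversary} injects one packet in round~$t$ if $\lfloor\rho t\rfloor>\lfloor\rho(t-1)\rfloor$, and none otherwise.
It is free to choose the sources and destinations.
It has type $(\rho,1)$, and it injects at least $\lfloor\rho t\rfloor$ packets in any $t$ consecutive rounds.
If $Q(t)$ packets are queued after round~$t$, then exactly $t-\lfloor\rho t\rfloor+Q(t)$ rounds have been void.
So the number of overhead rounds among the first $t$ is at most
\begin{equation}\label{eq:overhead}
2\bigl(t-\lfloor\rho t\rfloor+Q(t)\bigr)\ \le\ 2\bigl(\eps t+1+Q(t)\bigr).
\end{equation}

\paragraph{Phases and passes.}

Our algorithms work in \emph{phases}.
The packets queued at the start of a phase are \emph{old} in that phase.
We write $q_p$ for their number in phase~$p$, so $q_1=0$.
Within a phase, $x_{ij}$ denotes the initial number of old packets at station~$i$ addressed to~$j$, and $x_i=\sum_j x_{ij}$.

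Station~$0$ is the \emph{coordinator}.
In a \emph{pass}, it exchanges $\cO(\log n)$ bits with every other station in a fixed order.
A pass takes $\cO(n)$ rounds and has two stations on at a time.
Strings of unequal lengths, with $s\le n^{\cO(1)}$ bits in total, can be exchanged with the coordinator in $\cO(n+s/\log n)$ rounds.
To do so, two passes first report the lengths, assign consecutive intervals to the strings, and announce when the last interval ends.

\begin{lemma}\label{lem:phases}
Suppose that every phase delivers exactly its old packets and has at most $A$ void rounds.
Suppose also that every phase $p$ with $q_p>H$ has at most $\eps q_p$ void rounds, where $H\ge0$.
Then $q_p\le H+A+\beta$ for all~$p$, and the latency is at most $2(H+2A+\beta)$.
\end{lemma}

\begin{proof}
Let $q_p>H$, and let $p_0<p$ be the last earlier phase with $q_{p_0}\le H$.
Apply~\eqref{eq:drift} to phases $p_0,\ldots,p-1$.
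Phase $p_0$ contributes at most $A$ to $v-\eps d$, and each of the others contributes at most~$0$.
This bounds~$q_p$.
Phase $p$ lasts at most $q_p+A$ rounds, and a packet stays queued during at most two phases.
\end{proof}

\section{Minimizing Latency}

We first give an algorithm with cap~$2$ that improves on \algoname{Count-Hop} by a logarithmic factor.
We then prove that in heavy traffic at most one more such factor can be gained.

\subsection{An algorithm for energy cap 2}\label{sec:greet}

Once a source has sent a packet to a destination, the two can arrange further deliveries through control bits.
The expensive part is the first meeting.
The next lemma arranges all first meetings with $\cO(n^2)$ bits.

\begin{lemma}\label{lem:greet}
Let $P$ be a set of ordered pairs of distinct stations, such that each station $i$ knows the pairs $(i,j)\in P$.
In $\cO(n^2/\log n)$ rounds with cap~$2$, the stations can assign the pairs of $P$ bijectively to the next $|P|$ rounds, called \emph{turns}.
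Both members of a pair learn its turn, and all stations learn~$|P|$.
\end{lemma}

\begin{proof}
Each station sends its $n$-bit row of $P$ to the coordinator.
The coordinator identifies the pair $(i,j)$ with the residue $in+j$ modulo~$n^2$, and the turns with the residues $0,\ldots,|P|-1$.
It assigns turns in levels $r=1,\ldots,\lambda$, where $\lambda=\lceil\log n\rceil$.

Let $S_r$ be the set of unassigned pairs and $F_r$ the set of free turns before level~$r$.
These sets have the same size~$s_r$.
By averaging over all shifts, some residue $a_r$ satisfies $|(S_r+a_r)\cap F_r|\ge s_r^2/n^2$.
Every $e\in S_r$ with $e+a_r\in F_r$ receives the turn $e+a_r$.
Then $s_{r+1}\le s_r(1-s_r/n^2)$.
Hence $n^2/s_{r+1}\ge n^2/s_r+1$ as long as $s_{r+1}>0$, and so $s_r\le n^2/r$.
The pairs left after level $\lambda$ form level $\lambda+1$ and receive the remaining turns arbitrarily.

The \emph{label} of a pair is its level~$r$, written in a prefix-free code with $\cO(\sum_{m\le r}1/m)$ bits.
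At level $\lambda+1$, the turn itself is appended.
Exactly $s_r$ pairs have level at least~$r$, so the labels have total length
\[
\cO\Bigl(\sum_{r=1}^{\lambda+1}\frac{s_r}{r}+\lambda s_{\lambda+1}\Bigr)=\cO(n^2).
\]
The coordinator sends each station the number $|P|$, the shifts, the station's column of~$P$, and the labels of the pairs that contain it.
This determines the station's turns, and takes $\cO(n^2+n\lambda^2)=\cO(n^2)$ bits in total.
\end{proof}

Phase $p$ of algorithm \algoname{Greet-and-Send} has four steps.
\begin{enumerate}
\item
The stations send the numbers $x_i$ to the coordinator in base~$n$, one digit per pass, with flags that mark the last digits.
After each pass, the coordinator announces whether another is needed.
It then announces $q_p$ in the same way.
Let $w\ge1$ be the number of digits of~$q_p$.
\item
Let $y_{ij}=\max\{0,x_{ij}-w\}$.
In $\cO(w)$ passes, each station $i$ reports $\sum_j y_{ij}$, and learns the sum of the reports of the stations before it and the sum of all reports.
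This gives $i$ an interval in step~4, which it divides into blocks of lengths~$y_{ij}$.
\item
For $m=1,\ldots,w$, Lemma~\ref{lem:greet} is applied to the set of pairs with $x_{ij}\ge m$.
In its turn, station $i$ delivers one old packet to~$j$.
It attaches the $m$th digit of $y_{ij}$ and the $m$th digit of the position of its block for~$j$.
\item
In each block, $i$ delivers its remaining $y_{ij}$ old packets to~$j$.
\end{enumerate}
A pair with $y_{ij}>0$ has $w$ turns in step~3, so $j$ knows when to be on in step~4.

\begin{theorem}\label{thm:latency-upper}
Algorithm \algoname{Greet-and-Send} routes directly with cap~$2$ and $\cO(\log n)$ control bits per message.
For every $\eps>0$, its latency is
\[
\cO\Bigl(\frac{n^2}{\eps\log n}\Bigl(1+\log_n\frac1\eps\Bigr)+\beta\Bigr).
\]
\end{theorem}

\begin{proof}
A phase delivers exactly its old packets and has $\cO(wn^2/\log n)$ void rounds.
Consider any finite initial sequence of phases, and let $Q$ be the largest $q_p$ in it.
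Put $\gamma=n^2/(\eps\log n)$.
Each of these phases has at most $A$ void rounds, where $A/\eps=C\gamma(1+\log_n(Q+1))$ for a constant $C\ge1$.
The argument of Lemma~\ref{lem:phases}, with $H=A/\eps$, gives $Q\le 2A/\eps+\beta$.
The inequality $\ln(Q+1)\le\ln y+(Q+1)/y$, with $y=4C\gamma$, gives
\[
A/\eps\le C\gamma\bigl(1+\log_n(4C\gamma)\bigr)+(Q+1)/4 .
\]
Together these show that $Q$ and $A/\eps$ are both $\cO(\gamma(1+\log_n(1/\eps))+\beta)$.
The bound holds for every initial sequence, and a phase lasts at most $Q+A$ rounds.
\end{proof}

\subsection{A lower bound on latency}\label{sec:latency-lower}

The adversary will hide $\Theta(n^2)$ bits in the destinations of packets.
We show that delivering these packets requires $\Omega(n^2/b^2)$ overhead rounds.

The idea is to hide a random $\eta$-fraction of the senders from an observer, who then predicts when each receiver wakes up.
The hidden senders deliver $\cO(\eta bn^2)$ bits of messages, and this bounds the observer's total prediction loss.
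The wake-up of a receiver for its first meeting with a sender cannot depend on a delivery from that sender.
So only an $\eta$-fraction of the relevant loss falls on the meetings with hidden senders.
If there are few overhead rounds, the observer recovers $\Theta(\eta n^2)$ hidden bits at a loss of about $\eta^2bn^2$ bits.
This is impossible when $\eta b$ is small.

\paragraph{Epochs.}

Fix an algorithm with cap~$2$ and let $n\ge26$.
Put $h=\lfloor(n-2)/3\rfloor$, so that $h\ge8$ and $h\ge n/4$.
Choose $3h+2$ distinct stations: $h$ \emph{senders}, which we index by~$[h]$; $2h$ \emph{receivers} $r(a,z)$, for $a\in[h]$ and $z\in\{0,1\}$; and two stations $f$ and~$g$.
A packet with source $f$ and destination $g$ is a \emph{filler}.

An \emph{epoch} is a finite interval of rounds that contains at least $h^2$ injections of the steady adversary, and that begins with only fillers in the system.
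These fillers may be held by any stations.
The execution before the epoch is fixed.

The adversary chooses a matrix $X\in\{0,1\}^{h\times h}$, whose $i$th row we denote by~$X_i$.
The first $h^2$ packets of the epoch are \emph{probes}, indexed by the pairs $(i,a)\in[h]^2$ in a fixed order.
Probe $(i,a)$ has sender $i$ as its source and $r(a,X_{ia})$ as its destination.
All later packets of the epoch are fillers.
The \emph{cost} of $X$ is the number of overhead rounds in the epoch plus the number of probes still queued at its end.

Let $V$ be the largest cost of a matrix.
Our goal is to prove $V\ge h^2/(100b^2)$, so we assume $V\le h^2$.

\paragraph{Transcripts.}

A round of the epoch is \emph{closed} if both $f$ and $g$ are on, and \emph{open} otherwise.
An open direct round is a \emph{slot}.
Each slot delivers a probe, so there are at most $h^2+V\le2h^2$ open rounds.

The \emph{transcript} of $X$ lists, for each open overhead round, its position among the open rounds and its record.
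There are at most $(n(2^b+1)+1)^2\le2^{4b+2}$ records, and $2h^2\le\frac29\,2^{2b}$.
So there are at most $(2h^2\cdot2^{4b+2}+1)^V\le2^{6bV}$ transcripts.
Fix a most frequent transcript, and let $G$ be the set of matrices that produce it.
Then
\begin{equation}\label{eq:G}
|G|\ge2^{h^2-\Delta},\qquad\text{where }\Delta=6bV .
\end{equation}

Number the slots $t=1,2,\ldots$ in order of time.
The transmitter in slot $t$ is its \emph{owner} $O_t\in[h]$, and the listener is its \emph{target}.
The \emph{list} of a receiver before slot $t$ consists of the triples (slot, owner, message) for the earlier slots in which it was the target.

\begin{lemma}\label{lem:local}
The following hold as $X$ ranges over~$G$.
\begin{enumerate}
\item[\rm(a)]
The sets of closed rounds, slots and open overhead rounds do not depend on~$X$.
The number $M$ of slots satisfies $h^2-V\le M\le h^2$.
\item[\rm(b)]
Whether sender $i$ transmits in slot~$t$, and what it transmits, is a function of~$X_i$.
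\item[\rm(c)]
Whether receiver $j$ is on in slot~$t$ is a function of its list before slot~$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we show by induction on rounds that the histories of $f$ and $g$, and the kind of each round, do not depend on~$X$.
The injections into $f$ and $g$ do not depend on~$X$, so by induction neither do their actions in the next round.
If both are on, then nobody else is, and their actions determine the record.
Otherwise the round is open, and its position among the open rounds is known.
The transcript then either supplies its record or shows that it is a slot.
In a slot, $f$ and $g$ are both off.
This completes the induction.
A probe not delivered in a slot is either delivered in an overhead round or left queued, so there are at most $V$ such probes.

Senders and receivers are off in closed rounds, and the records of open overhead rounds are fixed.
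A sender is on in a slot only as its owner, and then its own message determines the record.
By induction its history is a function of its row, which proves~(b).
A receiver gets no injections and is on in a slot only as its target.
So its list determines its history, which proves~(c).
\end{proof}

Let $\tau_{i,t}(X_i)\in\{0,1\}$ indicate that sender $i$ transmits in slot~$t$.
Let $\omega_{j,t}(\Lambda)\in\{0,1\}$ indicate that receiver~$j$, with list~$\Lambda$, is on in slot~$t$.
We extend these functions by~$0$ to the arguments that do not arise from~$G$.
From now on $X$ is uniformly distributed on~$G$.

\paragraph{Predicting the owners.}

Exactly one sender transmits in each slot, although each decides from its own row alone.
This forces most owners to be predictable.

\begin{lemma}\label{lem:owners}
There is a function $\varphi$ from sequences of senders to senders with the following property.
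Call slot $t$ a \emph{surprise} if $O_t\ne\varphi(O_1,\ldots,O_{t-1})$.
Then the expected number of surprises is at most~$\Delta$.
\end{lemma}

\begin{proof}
Let $Y$ be uniform on all of $\{0,1\}^{h\times h}$.
For a sequence $o=(o_1,\ldots,o_{t-1})$, let $\mathcal A_o$ be the event that, for each $s<t$, we have $\tau_{i,s}(Y_i)=1$ for $i=o_s$ and for no other~$i$.
This event is an intersection of conditions on single rows, so the rows remain independent given~$\mathcal A_o$.
If $\mathcal A_o$ is nonempty, let $p_i=\Pr[\tau_{i,t}(Y_i)=1\mid\mathcal A_o]$, and let $\varphi(o)$ be a sender with the largest~$p_i$.
Otherwise choose $\varphi(o)$ arbitrarily.

Condition on~$\mathcal A_o$, and say that $i$ transmits if $\tau_{i,t}(Y_i)=1$.
Let $\alpha$ be the probability that $\varphi(o)$ is the only transmitter.
Let $\alpha'$ be the probability that some other sender is the only transmitter.
We claim that $\alpha+2\alpha'\le1$.
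If $p_{\varphi(o)}\ge1/2$, then $\varphi(o)$ transmits together with exactly one other sender with probability at least~$\alpha'$, and the claim follows.
Otherwise all $p_i$ are less than~$1/2$.
Then $\alpha+\alpha'$ is at most the probability of an odd number of transmitters, which is $\frac12\bigl(1-\prod_i(1-2p_i)\bigr)\le\frac12$.
The claim follows again.

Let $S(o)$ be the number of surprises in a sequence~$o$.
By the claim and induction on the length,
\[
\sum_{o\in[h]^M}\Pr[\mathcal A_o]\,2^{S(o)}\le1 .
\]
Each matrix in $G$ belongs to the event $\mathcal A_o$ of its own sequence of owners.
Hence $\E[2^S]\le2^{h^2}/|G|\le2^\Delta$, and Jensen's inequality gives $\E[S]\le\Delta$.
\end{proof}

\paragraph{Predicting the targets.}

Let $\eta=1/(2b)$.
Let $R\subseteq[h]$ contain each sender with probability~$\eta$, independently of the other senders and of~$X$.
The \emph{censored list} of a receiver is its list with a blank in place of each message whose owner is in~$R$.
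The slots and the owners remain visible.

Let $z_{j,t}\in\{0,1\}$ indicate that $j$ is the target of slot~$t$.
Let $J_t$ be the set of receivers that are not the target of any earlier slot owned by~$O_t$.
A sender has at most one probe for each receiver, so the target of slot $t$ belongs to~$J_t$.

\begin{lemma}\label{lem:targets}
There is a rule that maps $j$, $t$ and the censored list of $j$ before slot $t$ to a distribution on $\{0,1\}$, with the following property.
Let $2^{-\ell_{j,t}}$ be the probability that it assigns to the true value~$z_{j,t}$.
Then, for every $X\in G$,
\[
\E_R\Bigl[\ \sum_{t:\,O_t\in R}\ \sum_{j\in J_t}\ell_{j,t}\Bigr]\le\eta^2bh^2 .
\]
\end{lemma}

\begin{proof}
The censored list of $j$ before slot $t$ determines $z_{j,1},\ldots,z_{j,t-1}$.
A \emph{completion} fills its blanks with arbitrary messages.
It is \emph{consistent through $s$} if, for every $s'\le s$, the function $\omega_{j,s'}$ returns $z_{j,s'}$ on the part of the completed list before slot~$s'$.
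The rule draws a uniformly random completion that is consistent through $t-1$, and applies $\omega_{j,t}$ to it.
The true list is such a completion, by Lemma~\ref{lem:local}(c).

Let $W_{j,t}$ be the fraction of completions of the list before slot $t$ that are consistent through~$t$, and let $W_{j,0}=1$.
A message received in slot $t-1$ has no effect on consistency through $t-1$.
Therefore
\[
\ell_{j,t}=\log(W_{j,t-1}/W_{j,t})\ge0 .
\]
Let $m_j$ be the number of slots with target $j$ and owner in~$R$.
The true list is consistent through~$M$, so $W_{j,M}\ge2^{-bm_j}$.
The losses of each receiver telescope, and each sender owns at most $h$ slots.
Hence
\begin{equation}\label{eq:loss}
\sum_j\sum_t\ell_{j,t}\le b\sum_j m_j\le bh|R| .
\end{equation}

With $X$ fixed, the loss $\ell_{j,t}$ depends on $R$ only through the membership of the owners that appear on the list of $j$ before slot~$t$.
If $j\in J_t$, then $O_t$ is not one of them.
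So $\ell_{j,t}$ is independent of the event $O_t\in R$.
The expectation in the statement thus equals $\eta\sum_t\sum_{j\in J_t}\E_R[\ell_{j,t}]$.
By~\eqref{eq:loss} and nonnegativity of the losses, this is at most $\eta bh\,\E|R|=\eta^2bh^2$.
\end{proof}

\begin{lemma}\label{lem:epoch}
In every epoch, some matrix has cost at least $h^2/(100b^2)$.
\end{lemma}

\begin{proof}
Consider an observer who is given $R$ and the rows $X_i$ for $i\notin R$, and who guesses the other rows as follows.
The observer goes through the slots in order.
If a sender outside $R$ transmits in slot~$t$, then Lemma~\ref{lem:local}(b) gives the owner and the message, and hence the target.
Otherwise the observer makes two guesses.
\begin{itemize}
\item
The owner is guessed to be $\varphi(O_1,\ldots,O_{t-1})$ with probability $1-1/h$, and a uniformly random sender with probability~$1/h$.
\item
The values $z_{j,t}$, for $j\in J_t$, are guessed independently by the rule of Lemma~\ref{lem:targets}.
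If exactly one of them is~$1$, this identifies the target.
\end{itemize}
A slot with owner $i$ and target $r(a,z)$ shows that $X_{ia}=z$.
After the last slot, the observer guesses the remaining unknown entries by fair coins.
The observer gives up if any step is undefined.

While all guesses are correct, the observer knows the earlier owners and targets, and hence all censored lists.
Let $P(X,R)$ be the probability that the final answer is correct.
Since $-\log(1-1/h)\le2/h$, we have
\[
\log\frac1{P(X,R)}\le
\sum_{t:\,O_t\in R}\Bigl(\frac2h+2\log h\cdot\mathbf 1[t\text{ is a surprise}]+\sum_{j\in J_t}\ell_{j,t}\Bigr)+N(X,R),
\]
where $N(X,R)$ counts the probes of senders in $R$ that are not delivered in slots.
Take expectations over $X$ and~$R$.
Lemmas~\ref{lem:local}(a), \ref{lem:owners} and~\ref{lem:targets} give
\begin{equation}\label{eq:up}
\E\log\frac1{P(X,R)}\le\eta\,(2h+2\Delta\log h+V)+\eta^2bh^2 .
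\end{equation}

On the other hand, fix~$R$.
For each value of the rows outside~$R$, the probabilities of the possible answers sum to at most~$1$.
So $\sum_{X\in G}P(X,R)\le2^{h(h-|R|)}$.
Jensen's inequality and~\eqref{eq:G} give $\E_X\log(1/P(X,R))\ge h|R|-\Delta$.
Averaging over~$R$, we obtain
\begin{equation}\label{eq:down}
\E\log\frac1{P(X,R)}\ge\eta h^2-\Delta .
\end{equation}
Compare~\eqref{eq:up} with~\eqref{eq:down} and divide by $\eta=1/(2b)$.
Since $\log h\le b$ and $\Delta=6bV$,
\[
\frac{h^2}{2}-2h\le4b\Delta+V\le25b^2V .
\]
The left side is at least $h^2/4$, because $h\ge8$.
\end{proof}

\begin{theorem}\label{thm:latency-lower}
Let $n\ge26$, $b\ge\log n$ and $0\le\eps\le1/(800b^2)$.
Consider a deterministic algorithm with cap~$2$ and at most $2^b$ messages, against adversaries of type $(1-\eps,1)$.
If $\eps>0$, then its latency is at least
\[
\frac{n^2}{6400\,b^2\eps}.
\]
Its queue size is at least $n^2/(9600\,b^2)-1$, also when $\eps=0$.
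\end{theorem}

\begin{proof}
Suppose that $\eps>0$ and the latency $L$ is finite.
Divide time into intervals of $T=2h^2+L$ rounds.
Since $\rho\ge1/2$, the first $2h^2$ rounds of each interval contain $h^2$ injections.
Probes injected in these rounds are delivered within the interval.
By induction, every interval can serve as an epoch.
By Lemma~\ref{lem:epoch}, the adversary can force $h^2/(100b^2)$ overhead rounds in each of them.

At most $L+1$ packets are ever queued.
Apply~\eqref{eq:overhead} to the first $m$ epochs, divide by~$m$, and let $m$ grow.
This gives $h^2/(100b^2)\le2\eps T$, so
\[
L\ge\frac{h^2}{200b^2\eps}-2h^2\ge\frac{h^2}{400b^2\eps}.
\]

Next let $Q$ be the queue size, and take the first $2h^2$ rounds as an epoch.
By~\eqref{eq:overhead}, every matrix has cost at most $2(2\eps h^2+1+Q)+Q$.
Lemma~\ref{lem:epoch} gives $3Q+2\ge h^2/(200b^2)$.
Both bounds now follow from $h\ge n/4$.
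\end{proof}

\begin{corollary}
Let $\delta>0$ be a constant.
Suppose that a deterministic algorithm with cap~$2$ and $\cO(\log n)$ control bits has latency at most $F(\eps)\,n^{2-\delta}$ for $\beta=1$, all $n$ and all $\eps>0$.
Then $F(\eps)=2^{\Omega(1/\sqrt\eps)}$ as $\eps\to0$.
\end{corollary}

\begin{proof}
We have $b\le\kappa\log n$ for a constant~$\kappa$.
Take the largest $n$ with $800\,\eps\kappa^2\log^2n\le1$, so that $\log n=\Theta(1/\sqrt\eps)$.
By Theorem~\ref{thm:latency-lower}, the latency is at least $n^2/8$.
Hence $F(\eps)\ge n^\delta/8$.
\end{proof}

\section{Minimizing Queues}

The proof of the latency bound forces new first meetings in every epoch.
An algorithm that is judged only by its queues can avoid most of them.
It holds back a reserve of packets for each pair of stations, and spends them one at a time to keep the pair in contact.

\subsection{An algorithm that keeps reserves}\label{sec:keep}

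The stations running algorithm \algoname{Keep-Alive} share an integer \emph{unit}~$u$, which is initially~$1$.
Some ordered pairs of stations are \emph{links}; initially none are.
The links are numbered consecutively.
The coordinator knows all these numbers, and the two ends of a link know its number.
Each pair sends its packets in the order of injection.
Phase $p$ has five steps.

\begin{enumerate}
\item
In a pass, the coordinator computes $\sigma=\sum_i\min\{\lfloor x_i/u\rfloor,8n^2\}$.
If $\sigma\ge8n^2$, then it makes all stations double~$u$ and it recomputes~$\sigma$, repeating this until $\sigma\le3n^2$.
The resulting $u$ is the unit of the phase.
\item
A link with $x_{ij}=0$ is removed.
A pair that is not a link becomes one if $x_{ij}\ge2u$.
It also becomes one if $x_{ij}\ge1$ and $in+j\equiv p\pmod{n^2}$.
The sources report these \emph{changes} to the coordinator.
It fills each gap in the numbering with the last link, appends the new links, and notifies the ends of all affected links.
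\item
Let $c_{ij}=\max\{0,\lfloor x_{ij}/u\rfloor-2\}$.
Each station reports $\sum_jc_{ij}$.
It learns the sum of the reports of the stations before it, the sum of all reports, and the number of links.
It can now place a block of $c_{ij}u$ rounds for each $j$ in step~5.
\item
The links get one round each, in the order of their numbers.
In its round, $i$ delivers one old packet to~$j$.
It attaches the position and length of its block for~$j$, both divided by~$u$.
\item
In each block, $i$ delivers $c_{ij}u$ old packets to~$j$.
\end{enumerate}

A pair with $c_{ij}>0$ is a link and has enough old packets for both steps~4 and~5.
A pair that has old packets delivers one at least once in every $n^2$ phases, so every packet is eventually delivered.

Step~1 ensures the following three properties.
\begin{enumerate}
\item[(i)] A phase $p$ with unit $u$ has $q_p\le9n^2u$.
\item[(ii)] The first phase $p$ with unit $u$ has $q_p\le4n^2u$. If $u>1$, it also has $q_p>n^2u$.
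\item[(iii)] A unit $u$ is replaced in phase $p$ only if $q_p\ge8n^2u$.
\end{enumerate}
By~(i), all transmitted numbers are $\cO(n^2)$.
The number of void rounds in a phase is $\cO(n)$, plus $\cO(n)$ for each doubling, plus $\cO(1)$ for each change.

\begin{theorem}\label{thm:queue-upper}
Algorithm \algoname{Keep-Alive} routes directly with cap~$2$ and $\cO(\log n)$ control bits per message.
For $\eps>0$, its queue size is
\[
\cO\Bigl(\frac n\eps+\frac{n^2}{\sqrt\eps}+\beta\Bigr).
\]
For every $\rho\le1$, at most $\cO(\sqrt{nt}+n^{4/3}t^{1/3}+n^2+\beta)$ packets are queued at any time in the first $t$ rounds.
\end{theorem}

\begin{proof}
Over a phase with unit~$u$, the number of old packets of a pair goes from $x_{ij}$ to at least $\min\{x_{ij},2u\}-1$.
So a link created because $x_{ij}\ge2u$ survives for at least $2u$ phases.
In $m+1$ consecutive phases with unit~$u$, at most $n^2(1+m/(2u))+m+1$ links are therefore created.
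The number of removals exceeds the number of creations by at most~$n^2$.
Thus, for a constant~$C$, the number of void rounds in these phases is at most
\begin{equation}\label{eq:void}
Cn^2(1+\log u)+Cm\,(n+n^2/u).
\end{equation}

Let $u$ be the unit of phase $p-1$.
Let $p_0\le p-1$ be the last phase with unit $u$ and $q_{p_0}\le4n^2u$; it exists by~(ii).
Put $m=p-1-p_0$.
Step~5 sends all but fewer than $3u$ old packets of each pair.
So each of the $m$ phases after $p_0$ delivers at least $n^2u$ packets.
By~\eqref{eq:drift} and~\eqref{eq:void},
\begin{equation}\label{eq:keep}
q_p\le4n^2u+\beta+Cn^2(1+\log u)+m\bigl(C(n+n^2/u)-\eps n^2u\bigr).
\end{equation}

We choose a threshold $u^*\ge1$ such that each of the last three terms is at most $n^2u$ whenever $u\ge u^*$.
For $\eps>0$, we can take
\[
u^*=\cO\Bigl(\frac1{\eps n}+\frac1{\sqrt\eps}+\frac\beta{n^2}\Bigr),
\]
which makes the last term nonpositive.
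For phases $p$ that begin by round~$t$, we have $m\le t/(n^2u)$.
So, for these phases and any rate, we can take
\[
u^*=\cO\Bigl(1+\sqrt{t/n^3}+(t/n^2)^{1/3}+\frac\beta{n^2}\Bigr).
\]
In both cases $u\ge u^*$ implies $q_p\le7n^2u$.
By~(iii), such a unit is not replaced.

If a unit $u<u^*$ is replaced in phase~$p$, then (i), \eqref{eq:drift} and~\eqref{eq:void} give
\[
q_p\le9n^2u+Cn^2(1+\log u)+\beta=\cO(n^2u^*).
\]
By~(ii), the new unit is $\cO(u^*)$.
Hence every unit is $\cO(u^*)$, and (i) gives $q_p=\cO(n^2u^*)$ throughout.
Within a phase, the number of queued packets exceeds $q_p$ by at most $\beta$ plus the number of void rounds, which is also $\cO(n^2u^*)$.
\end{proof}

\subsection{A lower bound on queues}\label{sec:queue-lower}

This lower bound holds for messages of any size.
Let $n\ge10$, and form $N=\lfloor n/2\rfloor$ disjoint \emph{couples} of stations.
The adversary injects only packets that go from the first station of a couple to the second.
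Put $K=\lfloor(N-1)/4\rfloor$, so that $K\ge1$ and $K=\Theta(n)$.

\begin{lemma}\label{lem:couples}
Consider an initial segment of such an execution with cap~$2$, at the end of which at most $Q$ packets are queued.
There is a couple such that, if the steady adversary gives all further packets to it, then at least $K$ of the next $Q+K$ rounds are overhead rounds.
\end{lemma}

\begin{proof}
Let $\mathcal E_0$ be the continuation without further injections.
It has at most $Q$ direct rounds.
So the set $Z$ of its first $K$ overhead rounds lies within the next $Q+K$ rounds.
We consider only rounds up to the last round of~$Z$.
In each such round outside~$Z$, the stations that are on in $\mathcal E_0$ are exactly the two members of one couple.

Call a couple \emph{quiet} if both its members are off throughout $Z$ in~$\mathcal E_0$.
There are at least $N-2K\ge2K+1$ quiet couples.
For a quiet couple~$e$, let $\mathcal E_e$ be the continuation in which $e$ gets all further packets.
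Say that $e$ \emph{intrudes} in the first round, if any, in which one of its members is on in $\mathcal E_e$ while both are off in~$\mathcal E_0$.

Before that round, the stations outside $e$ have the same histories in $\mathcal E_e$ as in~$\mathcal E_0$.
Indeed, they are all off in the direct rounds of $e$ in~$\mathcal E_0$, and $e$ is off in all other rounds of both continuations.
They therefore act as in $\mathcal E_0$ in the round of the intrusion.
This round cannot be a direct round of another couple, because three stations would then be on.
So it belongs to~$Z$.

Suppose that three quiet couples intrude in the same round.
Consider the continuation in which each of them gets the injections that it gets in its own continuation.
Before that round, each of the three is on only in its own direct rounds of~$\mathcal E_0$, when all other stations are off.
By induction on rounds, each has the same history as in its own continuation, and the remaining stations have the same histories as in~$\mathcal E_0$.
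So all three have a member on in that round.
This violates the cap on a finite pattern of injections, which is impossible.

Hence at most $2K$ quiet couples intrude, and some quiet couple $e$ does not.
The rounds of $Z$ are then the same in $\mathcal E_e$ as in~$\mathcal E_0$, so they are overhead rounds.
\end{proof}

\begin{theorem}\label{thm:queue-lower}
Let $n\ge10$, and consider a deterministic algorithm with cap~$2$ and messages of any size.
For $0<\eps\le1/4$, its queue size against adversaries of type $(1-\eps,1)$ is $\Omega(n/\eps)$.
For every $t\ge n$, an adversary of type $(1,1)$ can force $\Omega(\sqrt{nt})$ packets to be queued within the first $t$ rounds.
\end{theorem}

\begin{proof}
Suppose that the queue size $Q$ is finite.
Apply Lemma~\ref{lem:couples} to consecutive intervals of $Q+K$ rounds.
Letting the number of intervals grow in~\eqref{eq:overhead}, we get $K\le2\eps(Q+K)$.
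So $Q\ge K/(2\eps)-K\ge K/(4\eps)$.

For rate~$1$, let $Q$ be the largest number of queued packets that can be forced within $t$ rounds.
The same construction and the left side of~\eqref{eq:overhead} give $K\lfloor t/(Q+K)\rfloor\le2Q$.
Hence $Kt\le(2Q+K)(Q+K)\le2(Q+K)^2$.
Since $t\ge n\ge8K$, it follows that $Q\ge\sqrt{Kt/2}-K\ge\frac12\sqrt{Kt/2}$.
\end{proof}

\begin{corollary}
For $n\ge10$ and constant~$\beta$, the optimal queue size of deterministic algorithms with cap~$2$ is $\Theta(n/\eps)$ when $0<\eps\le n^{-2}$.
At rate~$1$, the optimal queue size over the first $t$ rounds is $\Theta(\sqrt{nt})$ when $t\ge n^5$.
\end{corollary}

\begin{proof}
In these ranges, the first term dominates each bound of Theorem~\ref{thm:queue-upper}, and it matches Theorem~\ref{thm:queue-lower}.
\end{proof}

\section{Routing with Energy Cap 3}\label{sec:three}

With cap~$3$, the control bits attached to a packet can reach a station other than its destination.
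Algorithm \algoname{Overhear} uses this to arrange first meetings without void rounds.

At the start of a phase, each station divides its old packets for each destination into \emph{full chunks} of $n$ packets and at most one \emph{partial chunk} of fewer than $n$ packets.
It numbers all its full chunks $1,2,\ldots$, and separately numbers its partial chunks, of which there are at most $n-1$.
\emph{Stage~$s$} of the phase delivers all chunks numbered~$s$.
A chunk is described by its source, destination and size, which take $\cO(\log n)$ bits.

Each stage has a \emph{leader}.
It is the station with the smallest name among those that have a full chunk in the stage, or station~$0$ if there is none.
We maintain the following invariant at the start of stage~$s$.
The leader knows the descriptions of all chunks of stages $s$ and $s+1$.
Every station knows who the leader is and the destination of the leader's full chunk, if it has one.

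The invariant is established for stage~$1$ in $\cO(n)$ void rounds.
The coordinator collects the descriptions for stages $1$ and~$2$, and announces the leader and that destination.
It then forwards the descriptions to the leader.
If there are no chunks, it announces the end of the phase instead.

A stage begins with an \emph{announcement} of $n$ rounds, indexed by the stations.
If the leader has a full chunk in the stage, it delivers that chunk during these rounds, with its destination on throughout.
Otherwise it sends messages without packets.
The other chunks of the stage follow without gaps, sorted by destination.
In round $j$ of the announcement, station $j$ is on and the leader tells it:
\begin{itemize}
\item when to send its at most two chunks, in which interval to receive, and when the stage ends;
\item who leads the next stage and the destination of that leader's full chunk, or else that the phase ends.
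\end{itemize}

The next leader stays on from the end of the announcement to the end of the stage.
Every message of stage $s$ also describes the transmitter's own chunks of stages $s+1$ and $s+2$.
The next leader hears the current leader during the announcement, and afterwards it hears every other station that has a chunk in stage~$s$.
A station with no chunk in stage $s$ has none later.
So the invariant holds for stage $s+1$.

\begin{theorem}\label{thm:three}
Algorithm \algoname{Overhear} routes directly with cap~$3$ and $\cO(\log n)$ control bits per message.
For every $\eps>0$, its latency is $\cO(n/\eps+n^3+\beta)$.
\end{theorem}

\begin{proof}
In each round of a stage, the stations that are on are among the transmitter, the destination of its packet, and one further listener.
A phase delivers exactly its old packets.
Apart from its first $\cO(n)$ rounds, the only void rounds are the announcements of stages without a full chunk.
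Such a stage has a partial chunk, so its number is less than~$n$.
Every phase therefore has $\cO(n^2)$ void rounds.

If $q_p\ge2n^3$, then some station has at least $2n^2$ old packets.
Fewer than $n^2$ of them lie in partial chunks, so it has at least $n$ full chunks.
Every stage then has a full chunk, and the phase has at most $Cn$ void rounds, for a constant~$C$.
Apply Lemma~\ref{lem:phases} with $A=\cO(n^2)$ and $H=\max\{2n^3,Cn/\eps\}$.
\end{proof}

\section{Conclusion}

In heavy traffic, cap~$2$ forces latency nearly quadratic in $n$ per unit of $1/\eps$.
The dependence on $n$ becomes linear, for sufficiently small~$\eps$, if a third station may listen or if only the queues are measured.

Three questions remain.
The first is whether the optimal latency with cap~$2$ is closer to $n^2/(\eps\log n)$ or to $n^2/(\eps\log^2n)$.
The second is whether the term $n^2/\sqrt\eps$ in Theorem~\ref{thm:queue-upper} is necessary; our lower bounds on queues give only $\Omega(n/\eps+n^2/\log^2n)$, for $\eps\le c/\log^2 n$.
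The third concerns fixed rates.
Chlebus et al.~\cite{CHJKK} ask whether a nontrivial cap permits latency $\cO(n)$ at every rate below~$1$.
We have not settled this for cap~$2$, but we have shown that the constant in such a bound would have to grow at least as $2^{\Omega(1/\sqrt{1-\rho})}$.

\end{document}
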